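# Nested Multistars and Clique Clusters for Capacitated Trees and Capacitated Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Araque, Hall and Magnanti gave sufficient conditions for multistars, ladybugs and simple clique clusters to define facets of the $K$-capacitated forest and spanning tree polytopes. They left open the case of clique clusters with a larger nucleus. We place all of these inequalities in one family, the *nested inequalities*, in which cliques are arranged along a rooted tree and carry positive weights that do not increase away from the root. For $K\ge3$, we compute the best right-hand side of every nested inequality, and decide whether it is a facet of these two polytopes, in polynomial time. Under a regularity assumption that is automatic for clique clusters, we give explicit necessary and sufficient facet conditions. The same conditions apply to the path-partitioning polytope of identical customer vehicle routing when the weights decrease strictly and the non-leaf cliques are large. For clique clusters, the conditions reduce to properties of a single knapsack set.

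## 1 Introduction

In the capacitated minimal spanning tree problem, no subtree off a given root may contain more than $K$ vertices. In the identical customer vehicle routing problem, no route may visit more than $K$ customers. Cutting plane methods for both problems depend on inequalities that reflect this capacity.

Araque, Hall and Magnanti [1990], henceforth AHM, studied the associated tree, forest and path-partitioning polytopes $T$, $F$ and $PP$. Their main results give sufficient conditions for several families to define facets. For $F$ these are the packing constraints, large and small multistars, ladybugs, and clique clusters with a one-vertex nucleus. Each has at most three distinct nonzero coefficients. In their Section 7.3 they proposed a common generalization, with an arbitrary nucleus and a separate coefficient for each petal. They gave examples, but expected even validity to be difficult to characterize.

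Much of the later work concerns validity and computation. Gouveia [1993] related multistars to flow formulations, Hall [1996] developed a cutting plane algorithm, and Gouveia and Lopes [2005] strengthened multistars for general demands. Closest in aim to this paper, Letchford, Eglese and Lysgaard [2002] gave two procedures that establish the validity of all multistars and partial multistars then known. Uchoa et al. [2008] derived cuts in an extended space. Facets of $T$ are also the subject of a thesis by Zhang [1993], which we have not been able to consult.

Knapsack inequalities have been transferred to problems of this kind before, in the knapsack tree inequalities of Ferreira et al. [1996] and the knapsack large multistars (see Letchford and Salazar-González [2006]). To our knowledge, however, the facets among general clique clusters have not been characterized.

We characterize them as part of a larger family, in which a petal may have petals of its own, to any depth. Throughout, $K\ge3$, and weights are positive and do not increase away from the nucleus. We prove the following.

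1. For *regular* nests, four explicit conditions are necessary and sufficient for a facet of $F$ and $T$ (Proposition 4.1, the main result). All the families listed above, and all general clique clusters, are regular.
2. The same conditions apply to $PP$ when the weights decrease strictly and the non-leaf cliques are large (Proposition 4.3).
3. For every nest, regular or not, the best right-hand side and the facet property for $F$ and $T$ can be determined in polynomial time (Proposition 4.4).
4. Every facet of a 0–1 knapsack polytope with at least two variables and positive coefficients yields a facet of all three polytopes, for sufficiently large $K$ and $n$ (Proposition 5.2).

Section 2 contains the definitions and exchange arguments, and Section 3 introduces the family through examples. Section 4 proves the general results. Section 5 specializes them to clique clusters, and Section 6 constructs explicit facets with many levels.

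## 2 Preliminary Results

### 2.1 Forest, Tree, and Path-Partitioning Polytopes

Let $(V,E)$ be the complete graph on $V=\{1,\dots,n\}$. We write $E(S)$ for the edges inside $S$, $E(S,U)$ for the edges between disjoint sets $S$ and $U$, and $X(B)=\sum_{e\in B}x_e$. Unit vectors are denoted by $\mathbf e$.

The polytope $F$ is the convex hull of the forests whose components have at most $K$ vertices. Requiring the components to be paths gives $PP$. Both are full-dimensional, since they contain the origin and the unit vectors. The polytope $T$ is the convex hull of the spanning trees on $V\cup\{0\}$ that become forests of $F$ when vertex $0$ is deleted.

Let $\mathbf{ax}\le a_0$, with $\mathbf a\ne0$, define a nonempty face of $F$. We call the forests on this face *tight*, and write $\Lambda$ for the space of vectors $\boldsymbol\alpha$ such that $\boldsymbol\alpha\mathbf x$ is constant on the face. The face is a facet exactly when $\Lambda=\mathbb R\mathbf a$.

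**Lemma 2.1** *Let $\mathbf a\ge0$ be a nonzero vector indexed by $E$. Then $\mathbf{ax}\le a_0$ defines a facet of $T$ if and only if it defines a facet of $F$.*

**Proof:** AHM show that every facet of $F$ other than a nonnegativity constraint is a facet of $T$ (their Lemma 2.7). They also show that, up to scaling, the only equation satisfied by $T$ is the one fixing the number of edges (their Lemma 2.6).

For the converse, note that $F$ is the projection of $T$. If the inequality is a facet of $T$ and $\boldsymbol\alpha\in\Lambda$, then $(\boldsymbol\alpha,0)=\lambda(\mathbf a,0)+\mu\mathbf 1$. The edges at vertex $0$ give $\mu=0$. ∎

### 2.2 Nests and Clusterings

A *nest* consists of a tree $H$ with root $\rho$ and, for each node $h$ of $H$, a nonempty *cell* $N_h\subseteq V$ and a weight $w_h>0$. The cells are disjoint, their union $W$ has at least two vertices, and no node has greater weight than its parent. We reserve "node" for $H$ and "vertex" for $V$.

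Let $D_h$ be the union of the cells of $h$ and its descendants. Let $A_h$ be the union of the cells of its proper ancestors. A *satellite* is a child $h$ of the root with $|D_h|=1$, or the vertex of such a child.

For $v\in N_h$, put $w_v=w_h$, and write $u\preceq v$ if $u\in A_h\cup N_h$. Two distinct vertices are *incomparable* if neither $u\preceq v$ nor $v\preceq u$. In particular, a vertex outside $W$ is incomparable with all others. We write $w(S)$ for the total weight of a set $S$.

An *$h$-cluster* is a subset of $D_h$ that meets $N_h$ and has at most $K$ vertices. It is *full* if it has $K$ vertices. One of its vertices in $N_h$ is designated its *leader*, and the others are *followers*. A *clustering* is a partition of $W$ into clusters. Its cost is the total weight of its leaders, and $\phi$ denotes the minimum cost. The *nested inequality* is

$$\sum_{h\in H}w_h\big[X(E(N_h))+X(E(A_h,N_h))\big]\le w(W)-\phi. \tag{2.1}$$

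Its coefficient $a_{uv}$ is $w_v$ when $u\preceq v$, and is zero on incomparable pairs.

Node $h$ *exports* a vertex of $D_h$ if the leader of that vertex lies in $A_h$. Let $y_h$ be the number of vertices that $h$ exports, and let $r_h$ be the number of $h$-clusters. We call $\mathbf r$ the *profile* of the clustering. The $h$-clusters together contain

$$L_h=|N_h|+\sum_{c\text{ child of }h}y_c-y_h$$

vertices.

**Lemma 2.2** *Nonnegative integer vectors $\mathbf r,\mathbf y$ arise from a clustering if and only if*

$$y_\rho=0,\qquad r_h\le|N_h|,\qquad r_h\le L_h\le Kr_h\quad(h\in H). \tag{2.2}$$

*If the conditions $r_h\le L_h$ are omitted, $\mathbf r$ is still the profile of some clustering.*

**Proof:** Necessity is clear. For sufficiency, work upward from the leaves. The vertices available at $h$ are those of $N_h$ and those exported by its children. Choose any $r_h$ leaders in $N_h$, give them any $L_h-r_h$ other available vertices as followers, and export the rest.

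For the last assertion, fill the $h$-clusters as far as possible instead. By induction, $h$ then exports at most $y_h$ vertices. ∎

Consequently every optimal clustering satisfies

$$L_h>K(r_h-1), \tag{2.3}$$

since otherwise $r_h$ could be decreased. The *star forest* of a clustering joins each follower to its leader.

**Lemma 2.3** *Inequality (2.1) is valid for $F$, and the star forest of every optimal clustering is tight. In any tight forest, the edges with positive coefficient form spanning trees of the clusters of an optimal clustering. If these trees are directed away from their leaders, every edge $(u,v)$ has $a_{uv}=w_v$.*

**Proof:** Delete the edges with zero coefficient from a feasible forest, and let $B\subseteq W$ be a component. Among the nodes whose cells meet $B$, let $h$ be one nearest the root. Every edge with positive coefficient that leaves $D_h$ ends in $A_h$. Hence $B\subseteq D_h$, and $B$ is an $h$-cluster.

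Direct its tree away from any leader. Each edge $(u,v)$ has $a_{uv}=\min(w_u,w_v)\le w_v$. So $\mathbf{ax}$ is at most the weight of the followers, which is at most $w(W)-\phi$. The remaining assertions describe the case of equality. ∎

### 2.3 Exchange Arguments

The next lemma adapts the exchange technique of AHM to clusterings. From now on $\Lambda$ refers to (2.1). It is invariant under permutations of the vertices within a cell, a fact we refer to as *symmetry*.

**Lemma 2.4** *Let $\boldsymbol\alpha\in\Lambda$, and let $v$ follow $\ell$ in an optimal clustering.*

(a) *(Reattachment) If $u\ne v$ is in the same cluster and $u\preceq v$, then $\alpha_{uv}=\alpha_{\ell v}$.*

(b) *(Interchange) Let $\ell'\ne\ell$ be a leader with $\ell\preceq\ell'\preceq v$. If its cluster is not full, then $\alpha_{\ell'v}=\alpha_{\ell v}$. If $z$ follows $\ell'$, then interchanging $v$ and $z$ gives an optimal clustering, and $\alpha_{\ell'v}-\alpha_{\ell v}=\alpha_{\ell'z}-\alpha_{\ell z}$.*

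(c) *(Gathering) Let $v'\ne v$ follow $\ell'$, where $\ell,\ell'\preceq v$ and $\ell,\ell'\preceq v'$. Then in some optimal clustering $v$ and $v'$ both follow $\ell$ or both follow $\ell'$.*

(d) *(Trade) Let $B$ be an $h$-cluster, where $v\in A_h$ and $w_v=w_h$. Interchanging $v$ with the leader of $B$ gives an optimal clustering in which $h$ exports $B$ in addition to its former exports.*

**Proof:** For (a), replace $\ell v$ by $uv$ in the star forest. For (b), compare the star forests before and after moving $v$ to $\ell'$, or before and after the interchange.

In (c) we may assume that $\ell\ne\ell'$ and $\ell\preceq\ell'$. Move $v$ to $\ell'$ if there is room. Otherwise, since $K\ge3$, the leader $\ell'$ has a follower other than $v'$, and we interchange that follower with $v$.

In (d), both modified sets are clusters and the cost is unchanged. ∎

## 3 Nested Inequalities: an Introduction

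A nest with one node gives a packing constraint. The other families that AHM found for $F$ come from trees of height one:

| Inequality | Root cell | Leaf cells |
|---|---|---|
| multistar | nucleus, of weight $K$ or $b<K$ | single vertices of weight 1 |
| ladybug | nucleus, of weight $K$ | a body of weight $d<K$, and single vertices of weight 1 |
| simple clique cluster | one vertex | petals of weight 1 |

Lemma 2.2 shows why no bin packing is needed to treat general petals. The vertices exported by a petal can be divided freely among the root clusters, so only their number matters.

Even at height one we obtain new facets. Both examples below are verified in Section 5.

**Ladybugs.** Let $K=3$, and let $V$ consist of a nucleus $N$ of four vertices, a body $B$ of two vertices, and a set $S$ of three satellites. Then

$$3X(E(N))+2X(E(B))+2X(E(N,B))+X(E(N,S))\le10$$

is a facet of $F$ and $T$. The conditions of AHM require five satellites.

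**Clique clusters.** Let $K=6$, and take a nucleus of two vertices and four petals of four vertices each. Then

$$X(E(N))+\sum_{i=1}^4\big[X(E(C_i))+X(E(N,C_i))\big]\le14$$

is a facet of $F$ and $T$. Thus we must allow a child to have the same weight as its parent.

## 4 Nested Multistar Inequalities

### 4.1 Forest and Tree Polytopes

A nest is *regular* if every optimal clustering has $r_g<|N_g|$ at every node $g$ that is neither the root nor a leaf. Every nest of height at most one is regular. By (2.3), so is every nest with $|D_g|\le K(|N_g|-1)$ at all such nodes.

If $|N_\rho|=1$, the weight $w_\rho$ appears on no edge. We put $H^*=H-\{\rho\}$ in that case, and $H^*=H$ otherwise. The *pool* of a clustering is the set of followers in its $\rho$-clusters.

**Proposition 4.1** *(Nested multistars) Let $K\ge3$ and let the nest be regular. Then (2.1) defines a facet of $F$, equivalently of $T$, if and only if the following conditions hold.*

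(i) *Suppose that $\sum_{h\in H^*}\omega_hr_h$ is constant over the optimal profiles, and that $\omega_g=\omega_h$ for every parent and child $g,h\in H^*$ with $w_g=w_h$. Then $\boldsymbol\omega$ is a multiple of $(w_h)_{h\in H^*}$.*

(ii) *For every $h\in H^*$, the pool of some optimal clustering meets $N_h$.*

(iii) *For every $h\ne\rho$ with $|D_h|\ge2$, some optimal clustering has $y_h\ge2$.*

(iv) *Any two incomparable vertices lie, in some optimal clustering, in distinct clusters of total size at most $K$. Here a vertex outside $W$ counts as a cluster of size one.*

**Proof (Necessity):** By Lemmas 2.1 and 2.3, the inequality is valid and we need consider only $F$. Suppose that $\Lambda=\mathbb R\mathbf a$. Every edge then lies in a tight forest, since the facet is not a nonnegativity constraint. Applying Lemma 2.3 to the edges at $N_\rho$ gives (ii), and applying it to the edges with zero coefficient gives (iv).

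For (i), define $\boldsymbol\alpha$ from $\boldsymbol\omega$ as $\mathbf a$ is defined from $\mathbf w$. Let $(u,v)$ be a directed edge of a tight forest, as in Lemma 2.3. Either $u\preceq v$, or $\mathbf w$ is constant on the path of $H$ between their cells. In both cases $\alpha_{uv}=\omega_v$. So $\boldsymbol\alpha\mathbf x=\sum_{H^*}\omega_h(|N_h|-r_h)$ is constant on the face, and $\boldsymbol\alpha\in\mathbb R\mathbf a$. Each $\omega_h$ appears on some edge, and (i) follows.

Now suppose that (iii) fails at $g$. Then $|N_g|\ge2$. Otherwise $g$ is not a leaf, regularity forces $g$ always to export the vertex of $N_g$, and (ii) for a child of $g$ gives a second export. Hence every optimal clustering has a $g$-cluster.

In a tight forest, a vertex $v$ exported by $g$ has no directed edge $(v,u)$ with $u\in A_g$. Such an edge would give $w_u=w_v=w_g$, and trading $u$ for the leader of a $g$-cluster would make $y_g\ge2$. Therefore $y_g=X(E(A_g,D_g))$ on tight forests.

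The cost of the clusters inside $D_g$ is a function $f(y_g)$ of $y_g$ alone, because a cheaper interior with the same number of exports could be substituted for a dearer one. Let $\mathbf a'$ agree with $\mathbf a$ on $E(D_g)\cup E(A_g,D_g)$ and vanish elsewhere. Then $\mathbf a'\mathbf x=w(D_g)-f(y_g)$ on tight forests. Since $y_g\in\{0,1\}$, there is a $\theta$ such that

$$\mathbf a'\mathbf x-\theta X(E(A_g,D_g))$$

is constant on the face. This form agrees with $\mathbf{ax}$ on $E(D_g)$, where it is nonzero, so it equals $\mathbf{ax}$.

It follows that $A_g$ is a single vertex $p$ and $W=D_g\cup\{p\}$. Take an optimal clustering with $y_g=1$. The cluster of $p$ has two vertices. We can move into it a follower of a $g$-cluster, or a whole $g$-cluster of size one, without increasing the cost. Then $y_g=2$, a contradiction.

**(Facet):** Assume (i)–(iv). By (iv), an edge joining incomparable vertices can be added to some tight star forest. Every $\boldsymbol\alpha\in\Lambda$ therefore vanishes on such edges. We also record the following fact.

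$(*)$ *If $g\ne\rho$ and $|D_g|\ge2$, then in some optimal clustering $g$ exports a vertex of $N_g$ and a second vertex.*

To see this, start with the clustering from (iii). If no export lies in $N_g$, then $g$ is not a leaf. By regularity, some vertex of $N_g$ is a follower in a $g$-cluster. Interchange it with an export.

*Edges at the root cell*

Call $v\in W$ *balanced* if $\alpha_{\ell v}=\alpha_{\ell'v}$ for all $\boldsymbol\alpha\in\Lambda$ and all $\ell,\ell'\in N_\rho-\{v\}$. By symmetry it suffices to check one distinct pair $\ell,\ell'$, and the property depends only on the cell of $v$. We show that every vertex is balanced. We may assume that $m=|N_\rho|\ge2$. Every optimal clustering has three properties.

(P1) If $u\preceq v$ are distinct pool vertices, then $v$ is balanced. Indeed, gathering and reattachment give $\alpha_{uv}=\alpha_{\ell v}$ for a leader $\ell\in N_\rho$. If $u\in N_\rho$, this is the required pair. Otherwise symmetry gives the equation for every $\ell\in N_\rho$.

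(P2) Suppose that $r_\rho\ge2$. If some $\rho$-cluster is not full, or some pool vertex is balanced, then the whole pool is balanced. Indeed, the pool can be redistributed freely among the root leaders. We can therefore place any other pool vertex in a different cluster from the vacancy or the balanced vertex, and apply Lemma 2.4(b).

(P3) If $r_\rho<m$, then the whole pool is balanced. Here the pool contains some $u\in N_\rho$, and (P1) covers its other vertices. If $r_\rho\ge2$, then (P2) covers $u$. If $r_\rho=1$, then either $m=2$ and there is nothing to prove for $u$, or (P1) applies with another vertex of $N_\rho$.

Suppose that some vertex is unbalanced. By (ii), it lies in the pool of an optimal clustering $\mathcal C$. By (P2) and (P3), $\mathcal C$ has $r_\rho=m$, and its pool consists of $m(K-1)$ unbalanced vertices.

We claim that they are all satellites. Suppose instead that one of them, $v$, lies in $D_g$ for a child $g$ of $\rho$ with $|D_g|\ge2$. In the clustering given by $(*)$, the second export is balanced by (P1). So $N_g$ is balanced, by (P2) or (P3). Thus $v\notin N_g$, and $g$ is not a leaf. By regularity, $N_g$ contains a follower of $\mathcal C$. This follower is not in the pool, so it lies in a $g$-cluster. Interchanging it with $v$ gives a pool with both balanced and unbalanced vertices, contrary to (P2).

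Let $S$ consist of $K$ of these satellites. By (ii), some optimal clustering $\mathcal C'$ has $r_\rho<m$. By (P3), the vertices of $S$ are singleton clusters in $\mathcal C'$. They can all be absorbed by adding one root leader, so $w_\rho\ge w(S)$.

Now return to $\mathcal C$. Make the vertices of $S$ singleton clusters, and repack the rest of the root clusters into $m-1$ clusters. The cost changes by $w(S)-w_\rho\le0$, so the result is optimal. Its pool retains $m(K-1)-K\ge1$ unbalanced vertices, contrary to (P3).

*Edges at the other cells*

We show, working downward in $H$, that for $v\in D_g$ the coefficient $\alpha_{uv}$ is the same for all $u\in(A_g\cup N_g)-\{v\}$. We have proved this for the root. Let $g\ne\rho$ with $|D_g|\ge2$, and let $\beta_v$ be the common value of $\alpha_{\ell v}$ for $\ell\in A_g$.

Call $v\in D_g$ *settled* if $\alpha_{uv}=\beta_v$ for all $\boldsymbol\alpha\in\Lambda$ and all $u\in N_g-\{v\}$. Again one $u$ suffices, and the property depends only on the cell of $v$. Lemma 2.4 gives two facts about optimal clusterings.

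(S1) If $g$ exports $u\in N_g$ and $v\ne u$, then $v$ is settled, by gathering and reattachment.

(S2) If $g$ exports $v$, and some $g$-cluster is not full or has a settled follower, then $v$ is settled, by interchange.

First we settle $N_g$, assuming that $|N_g|\ge2$. Take the clustering of $(*)$, with exports $u\in N_g$ and $z$. If $r_g=0$, then all of $N_g$ is exported and (S1) applies. Otherwise take a $g$-cluster. Any follower in it can be interchanged with $z$, and so is settled by (S1). Hence $u$ is settled by (S2).

Next let $v\in D_g-N_g$. By (ii), $g$ exports $v$ in some optimal clustering. By regularity, $N_g$ contains a follower. If that follower is exported, apply (S1). Otherwise apply (S2).

*Comparing the cells*

Fix $\boldsymbol\alpha\in\Lambda$. We now have numbers $\omega_h$, for $h\in H^*$, such that $\alpha_{uv}=\omega_h$ whenever $u\preceq v\in N_h$. The value is the same for two vertices of one cell because they share an edge. The star forests show that $\sum\omega_hr_h$ is constant over the optimal profiles.

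Let $g\in H^*$ have a child $h$ with $w_g=w_h$. By (ii), some optimal clustering has a follower $u\in N_g$. If $r_h\ge1$, a trade gives the optimal profile $\mathbf r+\mathbf e_g-\mathbf e_h$, so $\omega_g=\omega_h$. If $r_h=0$, gather $u$ and some $v\in N_h$ under one leader $\ell$. Replacing $\ell u$ by $vu$ in the star forest preserves tightness, and again $\omega_g=\omega_h$.

Condition (i) now gives $\boldsymbol\alpha\in\mathbb R\mathbf a$. ∎

### 4.2 Path-Partitioning Polytope

Let $t_g$ be the number of children of $g$. A nest with at least two nodes is *ample* if the weights decrease strictly from parent to child and $|N_g|\ge K^2(t_g+1)$ at every non-leaf node $g$. A *guest* of a $g$-cluster is a vertex of that cluster outside $N_g$.

**Lemma 4.2** *In an optimal clustering of an ample nest, $y_h\le K-1$ for every $h$. For every non-leaf node $g$, we have $r_g<|N_g|$, and the full $g$-clusters outnumber the guests of all $g$-clusters by at least two.*

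**Proof:** If every child of a non-leaf node $g$ exports fewer than $K$ vertices, then

$$L_g\le|N_g|+(K-1)t_g\le K(|N_g|-1).$$

By (2.3), $r_g<|N_g|$.

Suppose that $y_h\ge K$, with $h$ as far from the root as possible. Then $r_h<|N_h|$, by the preceding paragraph or because $h$ is a leaf. Let $p$ be the nearest proper ancestor with $r_p\ge1$. The nodes strictly between $p$ and $h$ also export at least $K$ vertices. Increase $r_h$ by one, decrease $r_p$ by one, and decrease $y$ by $K$ at $h$ and at these intermediate nodes. By the last assertion of Lemma 2.2 we obtain a cheaper profile, a contradiction.

Thus the $g$-clusters have at most $(K-1)t_g$ guests. Also $Kr_g\ge|N_g|-K+1$, so $r_g\ge K(t_g+1)$. By (2.3), at most $K-1$ of the $g$-clusters are not full. At least $Kt_g+1\ge(K-1)t_g+2$ are therefore full. ∎

**Proposition 4.3** *(Nested multistars for paths) Let $K\ge3$ and let the nest be ample. Then the right-hand side of (2.1) is attained on $PP$. The inequality defines a facet of $PP$ if and only if conditions (i)–(iv) hold.*

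**Proof (Validity):** Validity follows from $PP\subseteq F$. Take an optimal clustering. For each non-leaf node $g$, permute the followers among the $g$-clusters so that each cluster has at most one guest. By Lemma 4.2, at least two full $g$-clusters have no guest. Arrange every cluster as a path, with its guest last. This realizes every optimal profile by a tight path-partition.

**(Facet):** The nest is regular by Lemma 4.2. A facet of $PP$ that is valid for $F$ is a facet of $F$, so the conditions are necessary.

Conversely, assume them, and let $\boldsymbol\alpha\mathbf x$ be constant on the face of $PP$. We use the paths just described, in which any vertices of the appropriate cells may fill the stated roles. Let $g$ be a non-leaf node.

1. A full $g$-cluster without guests can be ordered as $u,u',u'',\dots$ or as $u',u,u'',\dots$. Hence adjacent edges of $E(N_g)$ have equal coefficients, and $\boldsymbol\alpha$ has a constant value $\omega_g$ on $E(N_g)$. This is the triple exchange of AHM.

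2. Let $v\in D_g-N_g$. By (ii), followed by an interchange if $g\ne\rho$, we can make $v$ a guest of a $g$-cluster. Exchange its path neighbor with a vertex of a $g$-cluster without guests. By step 1, $\alpha_{uv}$ has the same value $\beta_{gv}$ for all $u\in N_g$.

3. Let $c$ be a child of $g$ with $|N_c|\ge2$. By (iii), $c$ can export two vertices. If $c$ is not a leaf, interchanges with followers in $N_c$ let us take both in $N_c$. Interchanges with followers in $N_g$ then let us take both in $g$-clusters. Make these two vertices $v,v'$ the only guests of one full $g$-cluster. Comparing the paths $u_1,\dots,u_{K-2},v,v'$ and $v',u_1,\dots,u_{K-2},v$ gives $\alpha_{vv'}=\beta_{gv'}$. Thus $\boldsymbol\alpha$ has a constant value $\omega_c$ on $E(N_c)\cup E(N_g,N_c)$. If $|N_c|=1$, step 2 gives this directly.

4. Let $c$ be a child of $g$, and let $v\in D_c-N_c$. Make $v$ a guest of a $g$-cluster, and exchange it with the last vertex of a full $c$-cluster without guests. This gives $\beta_{gv}+\omega_c=\omega_c+\beta_{cv}$. Descending in $H$, we obtain $\beta_{gv}=\omega_h$ for $v\in N_h$.

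5. For incomparable $u$ and $v$, take the clustering from (iv). Their clusters are not full. Keep all cluster sizes fixed, leave $u$ and $v$ in place, and put all other guests in separate full clusters. Then $u$ and $v$ can be made endpoints of their paths and joined. So $\alpha_{uv}=0$.

Every optimal profile is realized by paths, so $\sum\omega_hr_h$ is constant over these profiles. No child has the weight of its parent, and (i) gives $\boldsymbol\alpha\in\mathbb R\mathbf a$. ∎

### 4.3 Recognition and Separation

The next result requires no regularity.

**Proposition 4.4** *Let $K\ge3$. For any nest with rational weights, we can compute $\phi$ and decide whether (2.1) is a facet of $F$ and $T$ in polynomial time. Given only the tree, the cells and a rational point $\mathbf x^*$, we can find in polynomial time weights for which $\mathbf x^*$ violates (2.1), if any exist.*

**Proof (Right-hand side):** A *partial clustering* of type $(h,y)$ partitions all but $y$ vertices of $D_h$ into clusters and exports the rest. Let $f_h(y)$ be its minimum cost. Then $f_h(y_h)$ is the minimum of $w_hr_h+\sum_cf_c(y_c)$ subject to the inequalities (2.2) at $h$. Combining the children one at a time, indexed by their total export, evaluates this recursion in polynomial time. We have $\phi=f_\rho(0)$.

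**(Recognition):** We compute the affine hull of the face. Splitting each cell into a path of one-vertex cells of equal weight leaves (2.1) unchanged. We may therefore identify nodes with vertices.

The recursion allows additional bounds on individual values $r_h,y_h,L_h$. Hence it can test whether prescribed vertices follow prescribed leaders, in clusters of prescribed sizes, in some optimal clustering. To do so, fix $r$ at those vertices and $L$ at those leaders. Require each $y_h$ to be at least the number of prescribed followers that $h$ must export. The construction in Lemma 2.2 shows that these bounds suffice.

By Lemma 2.3, the affine hull of the face is the affine hull of the optimal star forests plus the span of two kinds of vectors:

- $\mathbf e_{uv}$, for the incomparable pairs that have the property in (iv);
- $\mathbf e_{uv}-\mathbf e_{\ell v}$, where $a_{uv}=w_v$ and both $u$ and $v$ follow $\ell$ in some optimal clustering.

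Polynomially many tests list these vectors.

It remains to treat the star forests. Encode a partial clustering by its star forest and the incidence vector of its exports. We compute, from the leaves upward, the affine hull of the encodings of the cheapest partial clusterings of each type. Combining children involves unions and Minkowski sums, whose affine hulls depend only on those of their terms. If $h$ is not a leader, we add it to the exports.

Suppose instead that $h$ takes $k$ followers from the $Y$ vertices exported by its children. For fixed $k$ and $Y$, the average encoding over all choices of followers is an affine function of the children's encoding. If $k=0$ or $k=Y$, there is only one choice. Otherwise the remaining directions are spanned by the interchanges of a follower with an export, one for each pair of vertices that can be available together. The constrained recursion finds these pairs.

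All these affine spaces are spanned by 0–1 vectors, so their reduced descriptions have polynomial size. We thus obtain the dimension of the face in polynomial time.

**(Separation):** Maximize $\mathbf{ax}^*-w(W)+\psi$, which is linear in $(\mathbf w,\psi)$. The constraints are that $\mathbf w\in[0,1]^H$ does not increase from parent to child, and that $0\le\psi\le\mathbf{wr}$ for every profile $\mathbf r$. The recursion separates the last constraints. The polynomial equivalence of separation and linear optimization over rational polytopes [Grötschel, Lovász and Schrijver 1981] therefore applies. If the maximum is positive, adding a small constant to all weights makes them positive and preserves the violation. ∎

## 5 Clique Clusters

A *clique cluster* is a nest with a root cell $N$ of size $m$ and weight $w_0$, and with $t\ge2$ leaf cells, or *petals*, $C_1,\dots,C_t$ of weights $0<w_i\le w_0$. If $m=1$, the choice of $w_0$ does not affect the inequality, and we take it larger than every $w_i$.

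Write $|C_i|=Kk_i+d_i$ with $1\le d_i\le K$, and define

$$Q=\Big\{(q,\mathbf z)\in\mathbb Z\times\{0,1\}^t:\ q\le m,\quad s:=Kq-m-\sum_id_iz_i\ge0\Big\}.$$

Apart from the bound on $q$, this is an unsplittable flow arc set of the kind studied by Atamtürk and Rajan [2002]. Let $\kappa$ be the maximum of $\sum_iw_iz_i-w_0q$ over $Q$, and let $Z$ be the set of maximizers. We give the coordinate $q$ the index $0$.

**Proposition 5.1** *(Clique clusters) Let $K\ge3$. The inequality*

$$w_0X(E(N))+\sum_iw_i\big[X(E(C_i))+X(E(N,C_i))\big]\le w_0m+\sum_iw_i(|C_i|-k_i-1)+\kappa \tag{5.1}$$

*is valid for $F$ and $T$, and its right-hand side is best possible. It defines a facet of these polytopes if and only if the following conditions hold.*

(a) *The differences of points of $Z$, together with the vectors $\mathbf e_0+\mathbf e_i$ for which $w_i=w_0$, span a space of dimension $t$ if $m\ge2$, and $t-1$ if $m=1$.*

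(b) *For all $i\ne j$, some point of $Z$ has $z_i=z_j=0$ and $d_i+d_j\le K+s$.*

(c) *If $d_i=1<|C_i|$ and $w_i<w_0$, some point of $Z$ has $z_i=1$ and $s\ge1$.*

(d) *If $m\ge2$, some point of $Z$ has $q<m$. If $W\ne V$, some point of $Z$ has $s\ge1$.*

**Proof (Validity):** Write $r_\rho=q$ and $r_i=k_i+1-z_i$. By (2.3), optimal profiles have $0\le z_i\le k_i+1$. Petal $i$ need export nothing if $z_i=0$, and must export $d_i+K(z_i-1)$ vertices otherwise. Let $s$ be $Kq-m$ minus the sum of these compulsory exports. By Lemma 2.2, we have a profile exactly when $q\le m$ and $s\ge0$.

If $z_i\ge2$, lowering both $q$ and $z_i$ by one preserves $s$ and changes the cost by $w_i-w_0\le0$. So every optimal profile reduces to a point of $Z$ by such steps, and the steps involve only petals with $w_i=w_0$. Hence (5.1) is (2.1).

**(Facet):** We translate Proposition 4.1. The reduction just given shows that (i) is equivalent to (a).

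Fix an optimal profile with $r_i\ge1$. After the compulsory exports, the smallest possible cluster inside $C_i$ has size $d_i$ if $z_i=0$, and size $K$ otherwise. In total, $s$ further vertices can be exported. By optimality, $s$ is less than that smallest size.

In an optimal clustering, two clusters of total size at most $K$ cannot include a root cluster, since they could be merged. So (iv) for two petals is exactly (b). Condition (b) also gives (iv) for a petal and a vertex outside $W$. Condition (d) is (ii) for the root, together with (iv) for $N$ and a vertex outside $W$.

Assume (a) and (d). It remains to examine (ii) and (iii) for each petal.

If $w_i=w_0$, take an optimal clustering with $q<m$. If there are clusters inside $C_i$, trade a follower in $N$ for the leader of a largest one. At most one of these clusters is a singleton, so petal $i$ now exports at least $\min(2,|C_i|)$ vertices. Both conditions hold.

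If $w_i<w_0$, then (a) implies that $z_i$ is not constant on $Z$. This gives (ii), and also (iii) when $d_i\ge2$. When $d_i=1$, the value $z_i=0$ forces $s=0$, and no optimal profile has $z_i\ge2$. Thus (iii) is exactly (c). ∎

When $m\ge2$ and every $w_i<w_0$, condition (a) says that $\sum w_iz_i-w_0q\le\kappa$ is a facet of the full-dimensional polytope $\operatorname{conv}Q$.

The choice $w_0=K$, $w_i=d_i$ always has $\kappa\le-m$. So the coefficient pattern proposed at the end of Section 7.3 of AHM is always valid with right-hand side

$$(K-1)m+\sum_id_i(|C_i|-k_i-1).$$

This formula gives the values 28 and 42 of their examples.

For the ladybug of Section 3, the points of $Z$ select the body or two satellites when $q=2$, and every petal when $q=3$. For the clique cluster of Section 3, they select one petal when $q=1$, and two petals, with $s=2$, when $q=2$. In both examples the differences span four dimensions and (b)–(d) hold.

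**Proposition 5.2** *(Knapsack clique clusters) Let $t\ge2$, and let $d_1,\dots,d_t\le b$ be positive integers. Suppose that $\sum_{i\le t}w_iz_i\le\gamma$, with every $w_i>0$, defines a facet of*

$$\operatorname{conv}\Big\{\mathbf z\in\{0,1\}^t:\sum_{i\le t}d_iz_i\le b\Big\}.$$

*Choose $K\ge2\sum_{i\le t}d_i$, and choose $m\ge K^2(t+2)$ with $m\equiv-b\pmod K$. Take a nucleus of size $m$ and weight $w_0=\sum_{i\le t}w_i$. Take petals of sizes $d_1,\dots,d_t,b$ and weights $w_1,\dots,w_t,\gamma$. For every $V$ containing these sets, (5.1) defines a facet of $PP$, $F$ and $T$.*

**Proof:** The given facet is not a facet of the cube. Hence $\sum d_i>b$ and $w_i\le\gamma<w_0$, and the nest is ample.

The least value of $q$ on $Q$ is $q_0=(m+b)/K$. At this value the available capacity is $b$, so the selected petals have weight at most $\gamma$. At any larger $q$ they have weight at most $w_0+\gamma$. Thus $\kappa=\gamma-w_0q_0$, and $Z$ contains the points

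$$(q_0,\mathbf z,0)\ \text{ for every tight knapsack vector }\mathbf z,\qquad(q_0,\mathbf 0,1),\qquad(q_0+1,\mathbf 1,1).$$

Their differences span $t+1$ dimensions, which gives (a).

Any two petals have total size at most $K$. The point $(q_0,\mathbf 0,1)$ omits all the first $t$ petals. For each $i\le t$, some tight knapsack vector has $z_i=0$, and the corresponding point omits petals $i$ and $t+1$. This gives (b).

Condition (c) is vacuous. Finally, $q_0<m$, and the last point has $s=K-\sum d_i\ge1$, which gives (d). Apply Propositions 5.1 and 4.3. ∎

## 6 Residue Nests

In a small multistar, the nucleus weight is the number of vertices of the support modulo $K$. We now impose this rule at every node of a nest. The validity proof uses the mixed integer rounding function of Nemhauser and Wolsey [1990].

**Proposition 6.1** *(Residue nests) Let $K\ge3$. Consider an ample nest in which $|D_h|=Kk_h+w_h$ at every node, with integers $k_h\ge0$ and $1\le w_h\le K-1$. Suppose that*

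(a) *$w_h=1$ only if $|D_h|=1$;*

(b) *$w_g+w_h\le w_p$ for any two distinct children $g,h$ of a node $p$;*

(c) *there are more than $w_\rho$ satellites.*

*Put $\bar r_h=k_h-\sum_{c\text{ child of }h}k_c$. Then $\phi=w_\rho+\sum_hw_h\bar r_h$, and (2.1) defines a facet of $PP$, $F$ and $T$.*

**Proof (Validity):** For $1\le b\le K-1$, define

$$G_b(\eta)=\max_{j\in\mathbb Z}\ \min\{bj,\ \eta-(K-b)j\}.$$

This function is nondecreasing and superadditive, and $G_b(\eta+K)=G_b(\eta)+b$. It equals $\eta$ on $[-b,0]$. For $\eta\ge0$ the maximum is attained at some $j\ge0$, so it is nondecreasing in $b$.

Given a clustering, put $\eta_h=y_h-w_h\ge-w_h$. Summing over the children $c$ of $h$, we have

$$L_h=K\bar r_h+\sum_c\eta_c-\eta_h\le Kr_h.$$

It follows that

$$\sum_cG_{w_c}(\eta_c)\le G_{w_h}\Big(\sum_c\eta_c\Big)\le G_{w_h}(\eta_h)+w_h(r_h-\bar r_h).$$

Add these inequalities over all $h$. Since $G_{w_\rho}(\eta_\rho)=-w_\rho$, the cost is at least $w_\rho+\sum_hw_h\bar r_h$. The clusterings below attain this bound.

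**(Facet):** For a set $R$ of nodes, let $R_h$ consist of its members in the subtree rooted at $h$. Call $R$ *admissible* if $w(R)=w_\rho$ and $w(R_h)\le w_h$ for all $h$. Given such a set, put

$$\mathbf r=\bar{\mathbf r}+\sum_{h\in R}\mathbf e_h,\qquad y_h=w_h-w(R_h).$$

Then $L_h=K\bar r_h+w_h$ for $h\in R$, and $L_h=K\bar r_h$ otherwise. We have $\bar r_h\ge0$, because $K\bar r_h+w_h=|N_h|+\sum_cw_c$. Also $r_h=\lceil L_h/K\rceil\le|N_h|$, because $L_h\le|N_h|+(K-1)t_h\le K|N_h|$. By Lemma 2.2, these values describe an optimal clustering.

The set $\{\rho\}$ is admissible, as is any set of $w_\rho$ satellites. By (b) and (c), satellites also complete to an admissible set any one non-root node, or any two nodes of which neither is an ancestor of the other.

For condition (i), compare these sets. They show first that all satellites have the same value $\omega_h=\lambda$, and then that $\omega_h=\lambda w_h$ at every node.

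For $R=\{\rho\}$, every non-root node exports $w_h\ge1$ vertices. Every cell contains a follower, by Lemma 4.2 in the case of a non-leaf node. The construction of Lemma 2.2 can therefore carry any prescribed vertex into the pool. This gives (ii), and (iii) follows from (a).

Finally, for $h\in R$, one $h$-cluster can be given exactly $w_h$ vertices and any prescribed leader in $N_h$. Since $w(R)\le K-1$, the sets above give (iv). Apply Propositions 4.1 and 4.3. ∎

For example, take a path of nodes with weights $K-1,K-2,\dots,2$, and attach $K$ satellites to its first node. Choose large cells with the required residues, working upward from the last node. For every $K\ge3$, this gives a facet of all three polytopes in which each of the coefficients $1,\dots,K-1$ occurs.

## 7 Concluding remarks

For $K\ge3$, we have determined which clique clusters define facets of $F$ and $T$, with any nucleus, any petals, and any positive petal weights not exceeding the nucleus weight. The characterization extends to regular nests of every height.

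Several questions remain. For irregular nests we have a polynomial test but no comparably simple criterion. Our result for $PP$ needs large non-leaf cells, so it does not replace the results of AHM for small nuclei. Their partial multistars and augmented clique clusters lie outside our results. Finally, Proposition 4.4 optimizes the weights only after the tree and cells have been chosen. Choosing them well, and measuring the resulting cuts computationally, are natural next steps.
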